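\documentclass{article}
\usepackage[a4paper,margin=1.18in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\RR{\mathbb{R}}
\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\LL{\mathcal{L}}
\def\J{\mathcal{J}}
\def\E{\mathcal{E}}
\def\Z{\mathcal{Z}}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\title{\textbf{A worst-case analysis of sparse PLS regression\\ with any number of components}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse Partial Least Squares (sPLS) alternates soft-thresholding of covariances and deflation. With one component, it is known to satisfy a lasso-type bound up to a bias term. We study it with any number of components in the Gaussian linear model with a fixed noise level. On every design with normalized columns, an explicit threshold makes sPLS consistent in prediction when $\ln p=o(n)$ and $\|\beta\|_1$ is bounded. The rate is logarithmic, and we prove that it is exact. For a bounded signal, $p\le 2n^6$ and $\|\beta\|_1\le R$ with $2\le R\le\sqrt{\ln n}$, the worst-case loss has order $R/\sqrt{\ln n}$ if the components share one threshold. It has order $R^2/\ln n$ if each threshold is a fixed fraction, bounded away from $0$ and $1$, of the largest current covariance. The lower bounds hold under a restricted eigenvalue condition, even with oracle tuning. Under this condition, sPLS with a common threshold is uniformly consistent over $s$-sparse vectors if and only if $s=o(\ln n)$, whereas the loss of the lasso is $O(s\ln(p)/n)$.
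\end{abstract}

\section{Introduction}

Consider the linear model
\begin{equation}\label{eq:model}
Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\tau^2I_n),
\end{equation}
where the design $X\in\RR^{n\times p}$ is deterministic and $p$ may be much larger than $n$. We measure the quality of a vector $b\in\RR^p$ by its prediction loss
\[
\LL(b)=\frac1n\|X(b-\beta)\|_2^2 .
\]

Partial Least Squares (PLS) regresses $Y$ on a few linear combinations of the covariates. The weights of each combination are the covariances between the covariates and the current residual. The method can be inconsistent when the covariates are too numerous \citep{CK}. Sparse PLS (sPLS) addresses this by soft-thresholding the weights, in the spirit of the lasso \citep{Tib}. It was developed by \citet{LeCao}, \citet{CK} and \citet{Durif}, and is widely used in genomics and chemometrics.

Much of the theory of ordinary PLS rests on the fact that its weights span a Krylov space \citep{Helland}. See \citet{CF}, \citet{CGM24} and \citet{HRS} for prediction bounds with several components. Thresholding destroys this structure. The closest result to ours is due to \citet{CGM23}, who treat sPLS with a single component. Write $\Sigma=X^TX/n$ and $\sigma=\Sigma\beta$, and let $\J_0$ be the support of $\sigma$. Under a signal strength condition and a restricted eigenvalue condition, they show that with high probability
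\begin{equation}\label{eq:CGM}
\LL(\hat\beta_1)\le 2\inf_{b\in[\sigma]}\LL(b)+C\,\frac{\tau^2|\J_0|}{n}\ln p ,
\end{equation}
where $C$ depends on the confidence level and on restricted eigenvalues of $\Sigma$. The second term has the form of the lasso rate. The first one does not vanish in general, and further components are used precisely to remove it. This raises the question of whether the full algorithm shares the guarantees of the lasso. We answer it in two steps:
\begin{itemize}
\item We bound the loss of sPLS without a PLS bias term and without any condition on the correlations between covariates.
\item We prove matching lower bounds, which hold for all numbers of components and simultaneously over the threshold parameter.
\end{itemize}

The answer depends on how the thresholds are set. A \emph{constant} threshold takes the same value $\mu$ for all components, as in the algorithm stated by \citet{CGM23}. A \emph{relative} threshold is a fraction $\eta$ of the largest current covariance, and we keep $\eta$ away from $0$ and $1$. Fix $\tau$, and consider all problems with normalized columns, $p\le2n^6$, $\|X\beta\|_2^2/n\le4$ and $\|\beta\|_1\le R$, where $2\le R\le\sqrt{\ln n}$. We prove that the worst-case median loss of the best-tuned estimator has order
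\[
\frac{R}{\sqrt{\ln n}}\quad\text{(constant threshold)},\qquad\qquad
\frac{R^2}{\ln n}\quad\text{(relative threshold)}.
\]
The lower bounds use sparse vectors $\beta$ and designs that satisfy a restricted eigenvalue condition. On these designs the lasso has loss $O(\ln^2(n)/n)$. Thus, with either rule, sPLS needs in the worst case a sample size that is exponential in the sparsity of $\beta$. For a constant threshold this happens even when two sparse population PLS directions represent $\beta$ exactly. Hence \eqref{eq:CGM} does not extend to two components.

Section~\ref{s:overview} describes the algorithm. The upper bounds are stated in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}, which also treats two variants of the method. All proofs are in the Appendix.

We use the following notation. For $u,v\in\RR^n$ we set $\langle u,v\rangle=u^Tv/n$ and $\|u\|^2=\langle u,u\rangle$. Orthonormality in $\RR^n$ always refers to this normalized product. The usual norms are $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The columns of $X$ are the vectors $x_j$, and $\hat\sigma=X^TY/n$. Brackets $[\,\cdot\,]$ denote the span of a family of vectors. The map $S_\mu(x)=\mathrm{sgn}(x)(|x|-\mu)_+$ acts coordinatewise on vectors.

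\section{A short sparse PLS overview}\label{s:overview}

\subsection{The algorithm}

Let $P_k$ be the orthogonal projection on the span $V_k$ of the first $k$ components, with $V_0=\{0\}$. At step $k$, sPLS forms the deflated design $X^{(k)}=(I_n-P_{k-1})X$ and minimizes
\[
-\frac1nY^TX^{(k)}w+\mu_k\|w\|_1\qquad\text{over }\|w\|_2\le1 .
\]
The solution is proportional to $w_k=S_{\mu_k}(X^{(k)T}Y/n)$ whenever this vector is non-zero \citep{Durif,CGM23}. The new component is then $X^{(k)}w_k$. If $w_k=0$, the algorithm stops. Since $X^{(k)T}Y=X^T(I_n-P_{k-1})Y$ and $V_k=[Xw_1,\dots,Xw_k]$, the procedure can be written as in Algorithm~\ref{algo}.

\begin{algorithm}[h]
\caption{Sparse PLS}\label{algo}
\begin{algorithmic}
\State $\hat\beta_0=0$, \ $r_0=Y$
\For{$k=1,2,\dots$}
\State $g_{k-1}=X^Tr_{k-1}/n$ \quad (current covariances)
\State $w_k=S_{\mu_k}(g_{k-1})$; stop if $w_k=0$ \quad (sparse weights)
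\State $\hat\beta_k=\argmin_{b\in[w_1,\dots,w_k]}\|Y-Xb\|^2$, \ $r_k=Y-X\hat\beta_k$ \quad (regression)
\EndFor
\end{algorithmic}
\end{algorithm}

We have
\begin{equation}\label{eq:corr}
\langle r_{k-1},Xw_k\rangle=g_{k-1}^Tw_k=\mu_k\|w_k\|_1+\|w_k\|_2^2 .
\end{equation}
This is positive if $w_k\neq0$, while $r_{k-1}\perp V_{k-1}$. So each step increases the dimension of $V_k$, the vector $\hat\beta_k$ is unique, and there are at most $n$ steps. After the last step we keep $\hat\beta_k$ and $V_k$ constant. The final estimator is denoted by $\hat\beta_\infty$.

\subsection{The choice of the thresholds}

We consider two rules:
\[
\mu_k=\mu\ge0\quad\text{(constant)},\qquad\qquad
\mu_k=\eta\|g_{k-1}\|_\infty,\ \ 0<\eta<1\quad\text{(relative)}.
\]
The corresponding estimators with $K$ components are written $\hat\beta_K^{\,\mu}$ and $\hat\beta_K^{\,\eta}$. The value $\mu=0$ gives ordinary PLS. The relative parametrization is that of \citet{CK} and \citet{Durif}. These authors also refit an ordinary PLS regression on the selected variables, a variant that we examine in Section~\ref{s:alt}.

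In the absence of ties, letting $\eta$ tend to $1$ gives the orthogonal greedy algorithm, whose statistical theory is due to \citet{BCDD}. Greedy methods that select many variables at each step are studied by \citet{BD}. The usual control of the noise in a greedy method counts the selected variables. This is of no help here, because a single weight vector may involve far more than $n$ of them.

\section{Upper bounds for an arbitrary design}\label{s:upper}

\subsection{Non-asymptotic control}

The only condition on the design is a normalization.

\textbf{Assumption A.1.} \emph{For all $j$, $\|x_j\|\le1$.}

Our starting point is deterministic. The $\ell^1$ norm of the estimator admits a bound that involves neither $n$, nor $p$, nor the design.

\begin{proposition}\label{p:det}
Under Assumption A.1, let $Y\in\RR^n$ and $\mu>0$ be arbitrary. With the constant threshold $\mu$, the algorithm builds at most $\|Y\|^2/\mu^2$ components, and
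\begin{equation}\label{eq:l1}
\|\hat\beta_K^{\,\mu}\|_1\le\|Y\|\exp\Big(\frac{\|Y\|^2}{2\mu^2}\Big)\qquad\text{for all }K.
\end{equation}
Moreover, for all $b\in\RR^p$,
\begin{equation}\label{eq:fit}
\|Y-X\hat\beta_\infty^{\,\mu}\|^2\le\|Y-Xb\|^2+2\mu\|b\|_1 .
\end{equation}
\end{proposition}

Fix $\delta\in(0,1/2)$, and set
\[
\ell=\ln\frac{2p}{\delta},\qquad \zeta=\tau\sqrt{\frac{2\ell}{n}},\qquad L=\frac12\ln\frac n\ell .
\]

\begin{theorem}\label{t:upconst}
Suppose that Assumption A.1 holds and that $n>\ell$. Take $\mu=\|Y\|/\sqrt L$. The algorithm builds at most $L$ components and, with probability at least $1-\delta$,
\[
\LL(\hat\beta_\infty^{\,\mu})\le\inf_{b\in\RR^p}\Big\{\LL(b)+2\Big(\frac{\|Y\|}{\sqrt L}+\zeta\Big)\|b\|_1\Big\}+3\tau\|Y\|\Big(\frac\ell n\Big)^{1/4}.
\]
\end{theorem}

With relative thresholds the algorithm ends at a least squares fit, so the number of components has to be selected.

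\begin{theorem}\label{t:uprel}
Suppose that Assumption A.1 holds and that $n>\ell$. Let $\eta\in(0,1)$, and let $\hat K$ minimize $\|Y-X\hat\beta_k^{\,\eta}\|^2+2\zeta\|\hat\beta_k^{\,\eta}\|_1$ over $k\ge0$. With probability at least $1-\delta$, for every $R>0$ such that $\|\beta\|_1\le R$,
\[
\LL(\hat\beta_{\hat K}^{\,\eta})\le\frac{4R^2}{\eta^2L}+2\zeta R+\frac{3\tau\|Y\|^2}{R}\,L\Big(\frac\ell n\Big)^{1/4}.
\]
\end{theorem}

These three results are proved in Appendix~\ref{a:upper}.

\subsection{Discussion}

If $\tau$ and $\|\beta\|_1$ are bounded, both theorems give consistency as soon as $\ln p=o(n)$. This covers vectors with a few large coefficients as well as vectors with many small ones. Neither $\sigma$ nor the weights need to be sparse. The threshold of Theorem~\ref{t:upconst} does not require the noise level. It is much larger than the value of order $\tau\sqrt{\ln(p)/n}$ used for \eqref{eq:CGM}.

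Since Proposition~\ref{p:det} is deterministic, it also controls the prediction of new observations, without a linear model. Let $(X_i,Y_i)_{0\le i\le n}$ be independent and identically distributed in $\RR^p\times\RR$, with all coordinates scaled to have second moment at most $1/2$. The estimator is computed from the observations $1,\dots,n$. Set $\mathcal R(b)=\EE(Y_0-X_0^Tb)^2$.

\begin{corollary}\label{c:random}
Let $0<u_n\le1/2$ and $\mu=\sqrt{2/\ln(1/u_n)}$. Consider the event that the empirical second moment matrix of $(X_i,Y_i)$ is entrywise within $u_n$ of its expectation. On this event,
\[
\mathcal R(\hat\beta_\infty^{\,\mu})\le\inf_{b\in\RR^p}\big\{\mathcal R(b)+2\mu\|b\|_1+u_n(1+\|b\|_1)^2\big\}+4\sqrt{u_n}.
\]
\end{corollary}

For Gaussian or uniformly bounded data with $\ln p=o(n)$, the event has probability tending to one for some $u_n$ of order $\sqrt{\ln(np)/n}$. Sparse PLS is then persistent over bounded $\ell^1$ balls, in the sense of \citet{GR}. Thresholding therefore does repair the inconsistency of PLS in high dimension. The rates are slow, however, because \eqref{eq:l1} is exponential in $\mu^{-2}$. We now show that they cannot be improved.

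\section{Lower bounds in the sparse setting}\label{s:lower}

\subsection{Exact rates}

In this section $\tau>0$ is fixed and $n$ tends to infinity. Our designs satisfy the restricted eigenvalue condition used by \citet{CGM23}, and they do so on all small supports.

\textbf{Assumption A.2.} \emph{All columns satisfy $\|x_j\|=1$. For every set $\J$ of at most $n^{1/3}$ indices,}
\[
\|X\gamma\|^2\ge\frac1{200}\|\gamma\|_2^2\qquad\text{whenever}\quad\|\gamma_{\J^c}\|_1\le3\|\gamma_\J\|_1 .
\]

Under this assumption, if $\beta$ has $s\le n^{1/3}$ non-zero coordinates, the lasso has loss at most $C\tau^2s\ln(p)/n$ with high probability \citep[Theorem 7.2]{BRT}.

\begin{theorem}\label{t:lowconst}
There exists $c>0$, depending only on $\tau$, with the following property. Let $s=s_n$ be integers with $3\le s\le\ln n$. For $n$ large enough, there are a design $X$ with $p\le2n^6$ satisfying Assumption A.2 and a vector $\beta$ with $s$ non-zero coordinates such that:
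\begin{itemize}
\item[i)] $1\le\|X\beta\|\le2$ and $\|\beta\|_1\le1+s/\sqrt{\ln n}$;
\item[ii)] $\beta\in[\sigma,\Sigma\sigma]$, and both $\sigma$ and $\Sigma\sigma$ are supported on a set $\J_0$ of $O(\ln n)$ variables whose Gram matrix has its spectrum in $[1/2,3/2]$;
\item[iii)] with probability tending to one,
\[
\inf_{\mu\ge0}\ \inf_{K\ge0}\ \LL(\hat\beta_K^{\,\mu})\ \ge\ c\,\frac{s}{\ln n}.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{t:lowrel}
Let $\eta_0\in(0,1/2)$. There exist $c,C>0$, depending only on $\tau$ and $\eta_0$, with the following property. Let $R=R_n\in[1,\sqrt{\ln n}]$. For $n$ large enough, there are a design $X$ with $p\le Cn\ln n$ satisfying Assumption A.2 and a vector $\beta$ with at most $C\ln n$ non-zero coordinates, $\|\beta\|_1=R$ and $\|X\beta\|\le1$, such that, with probability tending to one,
\[
\inf_{\eta_0\le\eta\le1-\eta_0}\ \inf_{K\ge0}\ \LL(\hat\beta_K^{\,\eta})\ \ge\ c\,\frac{R^2}{\ln n}.
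\]
\end{theorem}

The proofs are given in Appendices~\ref{a:lowconst} and~\ref{a:lowrel}. The infima are taken inside the probability. Thus the bounds cover cross-validation, and even a choice made with the knowledge of $\beta$. Combining them with Section~\ref{s:upper} gives our main conclusion.

\begin{corollary}\label{c:exact}
Fix $\tau>0$ and $\eta_0\in(0,1/2)$. Let $\mathcal C_n$ be the set of pairs $(X,\beta)$ such that $p\le2n^6$, $\|X\beta\|\le2$ and Assumption A.2 holds.
\begin{itemize}
\item[i)] Let $2\le R\le\sqrt{\ln n}$. Taking suprema over the pairs of $\mathcal C_n$ with $\|\beta\|_1\le R$,
\[
\sup\ \mathrm{median}\Big(\inf_{\mu,K}\LL(\hat\beta_K^{\,\mu})\Big)\asymp\frac R{\sqrt{\ln n}},
\qquad
\sup\ \mathrm{median}\Big(\inf_{\eta,K}\LL(\hat\beta_K^{\,\eta})\Big)\asymp\frac{R^2}{\ln n},
\]
where $\mu\ge0$ and $\eta\in[\eta_0,1-\eta_0]$. The same holds if Assumption A.2 is replaced by Assumption A.1.
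\item[ii)] Consider the pairs of $\mathcal C_n$ for which $\beta$ has at most $s=s_n\le n^{1/3}$ non-zero coordinates. Some data-driven choice of $(\mu,K)$ makes $\LL(\hat\beta_K^{\,\mu})$ tend to zero in probability, uniformly over these pairs, if and only if $s=o(\ln n)$. For relative thresholds with $\eta\in[\eta_0,1-\eta_0]$, this is possible if $s=o(\ln n)$ and impossible if $s\ge C\ln n$.
\end{itemize}
\end{corollary}

\subsection{Discussion}

The problem of Theorem~\ref{t:lowconst} satisfies all the hypotheses under which \eqref{eq:CGM} was proved. By item ii), the bias term of a two-component version of \eqref{eq:CGM} would be zero, and its variance term would be $O(\ln^2(n)/n)$. The actual loss is at least of order $1/\ln n$ when $s=3$, and it does not tend to zero when $s$ is of order $\ln n$. Unlike in the lower bounds of \citet{ZWJ} for penalized estimators, no restricted eigenvalue degenerates.

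Let us describe the mechanism. When a large cluster of variables loading on a common factor is selected, the resulting component is this factor plus a tiny multiple of the noise. We arrange clusters whose factors are proportional to $f_1$, $f_2-\varrho f_1$, $f_3-\varrho f_2,\dots$, where the $f_k$ are orthonormal and $\varrho>1$. They are selected one after the other. Each deflation then multiplies the accumulated noise by $\varrho$. After $O(\ln n)$ steps the components contain a fixed fraction of the noise, and later steps cannot remove it. Before that time, a fixed fraction of the signal is still unexplained. The underlying fact is classical: a triangular matrix with no small diagonal entry can have an exponentially large inverse \citep{Kahan}.

For a constant threshold, one design has to produce this chain over a wide range of values of $\mu$. We make the clusters orthogonal to the signal but correlated with the shrinkage bias of the first component. This bias is proportional to $\mu$, so the chain adjusts itself to the threshold.

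These are asymptotic worst-case statements, and the constants are not optimized. The designs are built for the purpose, and the largest eigenvalue of $\Sigma$ grows polynomially with $n$. We make no claim about typical data sets.

\subsection{Two alternative procedures}\label{s:alt}

One may use the sparse weights only to select variables, and then run ordinary PLS on the union of their supports, as in \citet{Durif}, following \citet{CK}. In the worst case this variant is inconsistent with only two relevant variables.

\begin{proposition}\label{p:refit}
For $n$ large enough, there is a design with $p\le n^2$ satisfying Assumption A.2 such that the following holds for $\beta=(1,1,0,\dots,0)^T$, with probability tending to one. For every $\eta\le1-n^{-1/3}$ and every set of variables containing $\{j:|\hat\sigma_j|>\eta\|\hat\sigma\|_\infty\}$, ordinary PLS on this set has loss at least $\min(1,\tau^2)/2$, whatever its number of components.
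\end{proposition}

One may instead choose $\mu_k$ so as to keep a prescribed number of variables in each component. If this number is bounded, the argument of \citet{Tem} and \citet{BCDD} applies and gives a polynomial rate. We record it for comparison.

\begin{proposition}\label{p:cap}
Suppose that Assumption A.1 holds and $\|\beta\|_1\le R$, with $R>0$. Suppose that the thresholds are such that $w_k$ has between $1$ and $q$ non-zero coordinates whenever $g_{k-1}\ne0$. With probability at least $1-\delta$, for all $K\ge1$,
\[
\LL(\hat\beta_K)\le\frac{8qR^2}{K}+14qK\zeta^2 .
\]
For $K=\lceil R/\zeta\rceil$, the right-hand side is at most $22qR\zeta+14q\zeta^2$.
\end{proposition}

Both propositions are proved in Appendix~\ref{a:alt}. For a single component, prescribing $\mu$, $\eta$ or the number of variables are three ways of indexing the same soft-thresholding path. With several components, they lead to very different worst-case guarantees.

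\section{Conclusion}

We have determined the worst-case prediction rate of deflated sparse PLS for constant and relative thresholds, at a fixed noise level and in polynomial dimension. The method is consistent over bounded $\ell^1$ balls on every normalized design. Its rate is logarithmic, and a restricted eigenvalue condition does not improve it. The analogy with the lasso that holds for one component therefore fails for the full algorithm. Bounding the number of variables per component restores a polynomial rate.

Our lower bounds concern the in-sample loss on fixed designs. They do not cover thresholds tuned separately for each component, a family which includes the procedures of Proposition~\ref{p:cap}.

\appendix

\section{Technical results}

The next lemma controls the conditioning of the span of the weights. Define
\[
\Lambda_k=\sup\big\{\|b\|_1:\ b\in[w_1,\dots,w_k],\ \|Xb\|\le1\big\},\qquad
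\Delta_k=\big(\|r_{k-1}\|^2-\|r_k\|^2\big)^{1/2},
\]
with $\Lambda_0=0$. Since $\|X\hat\beta_k\|\le\|Y\|$, we have $\|\hat\beta_k\|_1\le\Lambda_k\|Y\|$.

\begin{lemma}\label{l:growth}
Under Assumption A.1, suppose that $K$ components are built with positive thresholds. Then, for $1\le k\le K$,
\[
\Delta_k\ge\mu_k,\qquad \Lambda_k\le(\Lambda_{k-1}+1)\frac{\Delta_k}{\mu_k},\qquad
\Lambda_k\le\exp\Big(\frac12\sum_{j=1}^k\frac{\Delta_j^2}{\mu_j^2}\Big).
\]
\end{lemma}

\begin{proof}
Let $w=w_k/\|w_k\|_1$ and $u=Xw$, so that $\|u\|\le1$. Put $d_k=\|u-P_{k-1}u\|\in(0,1]$. The space $V_k$ is obtained from $V_{k-1}$ by adding the unit vector $(u-P_{k-1}u)/d_k$. Hence, by \eqref{eq:corr},
\begin{equation}\label{eq:step}
\Delta_kd_k=\langle r_{k-1},u\rangle=\mu_k+\|w_k\|_2^2/\|w_k\|_1 .
\end{equation}
In particular $\Delta_k/\mu_k\ge1/d_k\ge1$.

Let $b=b'+\alpha w$, with $b'\in[w_1,\dots,w_{k-1}]$ and $\|Xb\|\le1$. Then $\|P_{k-1}Xb\|^2+\alpha^2d_k^2\le1$, so $|\alpha|\le1/d_k$. Moreover $Xb'=P_{k-1}Xb-\alpha P_{k-1}u$. The Cauchy--Schwarz inequality gives
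\[
\|Xb'\|\le\|P_{k-1}Xb\|+|\alpha|d_k\,\frac{\sqrt{1-d_k^2}}{d_k}\le\Big(1+\frac{1-d_k^2}{d_k^2}\Big)^{1/2}=\frac1{d_k}.
\]
Thus $\|b\|_1\le(\Lambda_{k-1}+1)/d_k$, which proves the recursion. By induction, $\Lambda_k\le k\prod_{j\le k}\Delta_j/\mu_j$. The last claim follows from $x\le e^{(x^2-1)/2}$ and $ke^{-k/2}\le1$.
\end{proof}

We also use two elementary facts. As $r_k\perp X\hat\beta_k$, expanding $Y-Xb=r_k+X(\hat\beta_k-b)$ gives
\begin{equation}\label{eq:gap}
\|r_k\|^2-\|Y-Xb\|^2\le2g_k^Tb\le2\|g_k\|_\infty\|b\|_1\qquad\text{for all }b\in\RR^p.
\end{equation}
Next, in model \eqref{eq:model},
\begin{equation}\label{eq:basic}
\LL(b)=\|Y-Xb\|^2-\|\varepsilon\|^2+2\langle\varepsilon,X(b-\beta)\rangle .
\end{equation}

\section{Proofs of the results of Section~\ref{s:upper}}\label{a:upper}

By the Gaussian tail bound and Assumption A.1, the event $\mathcal M=\{\max_j|\langle x_j,\varepsilon\rangle|\le\zeta\}$ has probability at least $1-2pe^{-\ell}=1-\delta$. Note also that $2\zeta e^{L/2}\le3\tau(\ell/n)^{1/4}$.

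\subsection{Constant threshold}

\emph{Proof of Proposition~\ref{p:det}.} We have $\sum_k\Delta_k^2\le\|Y\|^2$. Lemma~\ref{l:growth} then gives the bound on the number of components, and \eqref{eq:l1}. When the algorithm stops, $\|g_k\|_\infty\le\mu$, so \eqref{eq:fit} follows from \eqref{eq:gap}.\qed

\emph{Proof of Theorem~\ref{t:upconst}.} On $\mathcal M$, \eqref{eq:fit} and \eqref{eq:basic} yield
\[
\LL(\hat\beta_\infty^{\,\mu})-\LL(b)\le2\mu\|b\|_1+2\zeta\|b\|_1+2\zeta\|\hat\beta_\infty^{\,\mu}\|_1 .
\]
It remains to note that $\|\hat\beta_\infty^{\,\mu}\|_1\le\|Y\|e^{L/2}$, by \eqref{eq:l1}.\qed

\emph{Proof of Corollary~\ref{c:random}.} On the stated event, Assumption A.1 holds, $\|Y\|\le1$, and
\[
\big|\mathcal R(b)-\|Y-Xb\|^2\big|\le u_n(1+\|b\|_1)^2\qquad\text{for all }b.
\]
We apply this to both sides of \eqref{eq:fit}. By \eqref{eq:l1}, $\|\hat\beta_\infty^{\,\mu}\|_1\le u_n^{-1/4}$, so the error on the left-hand side is at most $4\sqrt{u_n}$.\qed

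\subsection{Relative threshold}

\emph{Proof of Theorem~\ref{t:uprel}.} Let $e_k=\|r_k\|^2-\|\varepsilon\|^2$. On $\mathcal M$, \eqref{eq:basic} and the definition of $\hat K$ give
\begin{equation}\label{eq:select}
\LL(\hat\beta_{\hat K}^{\,\eta})\le\min_k\big\{e_k+2\zeta\|\hat\beta_k^{\,\eta}\|_1\big\}+2\zeta R .
\end{equation}
By \eqref{eq:gap} with $b=\beta$, we have $e_k\le2R\|g_k\|_\infty$. The algorithm stops only when $g_k=0$. So there is a first index $k$ such that $e_k\le e_*:=4R^2/(\eta^2L)$. If $k=0$, the result follows from \eqref{eq:select}. Otherwise $\mu_j\ge\eta e_{j-1}/(2R)>0$ for $j\le k$, and
\[
\sum_{j=1}^{k-1}\frac{\Delta_j^2}{\mu_j^2}\le\frac{4R^2}{\eta^2}\sum_{j=1}^{k-1}\frac{e_{j-1}-e_j}{e_{j-1}^2}
\le\frac{4R^2}{\eta^2}\sum_{j=1}^{k-1}\Big(\frac1{e_j}-\frac1{e_{j-1}}\Big)\le L .
\]
Lemma~\ref{l:growth} gives $\Lambda_{k-1}\le e^{L/2}$, and then
\[
\Lambda_k\le2e^{L/2}\,\frac{2R\|Y\|}{\eta e_*}\le\frac{Le^{L/2}\|Y\|}{R}.
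\]
We conclude by inserting this index $k$ in \eqref{eq:select}.\qed

\section{Technical results -- The lower bounds}\label{a:tech}

From now on, $\theta\in(0,1)$ is a constant chosen small enough in terms of $\tau$ and $\eta_0$, and then $n$ is taken large enough. Constants in $O(\cdot)$ depend only on $\tau$ and $\eta_0$. All $o(\cdot)$ terms are uniform in the threshold and in the step of the algorithm. In particular, a term $o(1)$ can be absorbed in $O(\theta)$.

\subsection{Clusters and chains}

Each design is based on an orthogonal decomposition $\RR^n=\E\oplus\Z$ with $\dim\E=O(\ln n)$ and $X\beta\in\E$. We write $v_\E$ and $v_\Z$ for the projections of a vector $v$, and set
\[
d=\dim\Z,\qquad \xi=\varepsilon_\Z=Y_\Z,\qquad\omega=\frac1{10},\qquad\chi=6\sqrt{\frac{\ln n}{n}} .
\]
Some columns, called \emph{principal}, are deterministic unit vectors of $\E$. Others are grouped in clusters, defined as follows.

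Take the $d+1$ vertices of a regular simplex inscribed in the unit sphere of $\Z$. Apply $M$ independent uniform orthogonal transformations of $\Z$ to them. This gives $m=M(d+1)$ unit vectors $z_i$, called \emph{frame vectors}, which satisfy
\[
\sum_iz_i=0,\qquad\sum_i\langle z_i,v\rangle z_i=\frac md\,v_\Z\quad\text{for all }v\in\RR^n.
\]
For $a\in\E$ with $\|a\|^2=1-\omega^2$, a \emph{cluster} of centre $a$ and order $M$ consists of the $m$ unit columns $a+\omega z_i$. Different clusters use independent frames.

Given a residual $r$ and a threshold $\mu$, a column $x$ contributes $S_\mu(\langle x,r\rangle)x$ to the next vector $Xw$. Put $G=\langle a,r\rangle$. If $G-\omega\max_i|\langle z_i,r\rangle|>\mu$, the whole cluster is selected with positive weights, and it contributes exactly
\begin{equation}\label{eq:cluster}
\sum_i\big(G-\mu+\omega\langle z_i,r\rangle\big)(a+\omega z_i)=m(G-\mu)\,a+\frac{m\omega^2}{d}\,r_\Z .
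\end{equation}

Let $1<\varrho\le1.1$ and $D=\lceil2\ln n/\ln\varrho\rceil+1$, so that $\varrho^{D-1}\ge n^2$. Given orthonormal vectors $f_1,\dots,f_D\in\E$, and $f_0=0$, a \emph{chain} of ratio $\varrho$ consists of $D$ clusters with centres
\[
a_k=\alpha_k(f_k-\varrho f_{k-1}),\qquad k=1,\dots,D .
\]
The factors $\alpha_k>0$ are fixed by $\|a_k\|^2=1-\omega^2$. They lie in $[3/5,1]$.

Finally, the design of Theorem~\ref{t:lowconst} also contains $n^6$ \emph{spurious} columns $z_j'$, which are independent and uniform on the unit sphere of $\Z$. The frames, the spurious columns and $\varepsilon$ are independent.

\subsection{Deviation inequalities}

For $z$ uniform on the unit sphere in dimension $d$ and a fixed unit vector $v$, one has $\PP(|\langle z,v\rangle|>x)\le2e^{-dx^2/2}$ \citep[Lemma 2.2]{Ball}. For $x=\chi$ this bound is $n^{-18+o(1)}$, and there are at most $2n^6$ frame vectors and spurious columns. By union bounds and standard Gaussian estimates, the following holds with probability tending to one:
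\begin{gather}
|\langle z,z'\rangle|\le\chi,\qquad|\langle z,\xi\rangle|\le\chi\|\xi\|,\label{eq:coh}\\
\big|\|\xi\|-\tau\big|\le n^{-1/4},\qquad\|\varepsilon_\E\|\le n^{-1/4},\qquad
\max_{v\in\mathcal V}|\langle v,\varepsilon\rangle|\le\frac{(\ln n)^{1/4}}{\sqrt n}=o(\chi).\label{eq:noise}
\end{gather}
Here $z,z'$ are any two distinct frame vectors or spurious columns, and $\mathcal V$ is any prescribed set of $O(\ln n)$ unit vectors. For two vertices of the same simplex, \eqref{eq:coh} holds because $\langle z,z'\rangle=-1/d$.

We always work on this event, intersected in the proof of Theorem~\ref{t:lowconst} with that of Lemma~\ref{l:spurious} below. In particular $\|Y\|=O(1)$. By Fubini's theorem, we can fix for each $n$ a realization of the columns such that the probability of the event, with respect to $\varepsilon$ alone, tends to one. This gives the deterministic designs of Section~\ref{s:lower}.

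To describe the effect of the spurious columns, let $y_j=\langle z_j',\xi\rangle$ and
\[
h(\mu)=\sum_jS_\mu(y_j)z_j',\qquad H(\mu)=\langle h(\mu),\xi\rangle=\sum_j|y_j|(|y_j|-\mu)_+,\qquad
\lambda_t=\tau\sqrt{\frac{2t\ln n}{n}} .
\]
The function $H$ is non-increasing. Call a spurious column \emph{quiet} if $|y_j|\le\lambda_{17/4}$. Let $\mathcal Q$ consist of all frame vectors and all quiet columns, and define the norm
\[
\|v\|_*=\max\Big\{\|v\|,\ \sqrt n\,\|v_\E\|,\ \chi^{-1}\max_{z\in\mathcal Q}|\langle z,v\rangle|\Big\}.
\]
We have $\|v_\Z\|_*\le\|v\|_*\le\sqrt n\|v\|$, and $\|\xi\|_*=\|\xi\|$ by \eqref{eq:coh}.

\begin{lemma}\label{l:spurious}
With probability tending to one:
\begin{itemize}
\item[i)] $H(\lambda_{1/2})\ge n^4$, $H(\lambda_{9/2})\ge1$, and at most $n^2$ spurious columns are not quiet;
\item[ii)] $\|h(\mu)\|\le H(\mu)/\|\xi\|+2\sqrt{H(\mu)}$ for all $\mu\ge0$, and the same bound holds for $\|h(\mu)\|_*$ for all $\mu\ge\lambda_{17/4}$.
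\end{itemize}
\end{lemma}

\begin{proof}
i) Given $\xi$, the variables $y_j/\|\xi\|$ are independent, with density $c_d(1-x^2)^{(d-3)/2}$ where $c_d\asymp\sqrt d$. Hence $\PP(|y_j|>\lambda_t\mid\xi)=n^{-t+o(1)}$ under \eqref{eq:noise}. For a fixed $t\in(0,6)$, Chebyshev's inequality shows that the number of such indices $j$ is $n^{6-t+o(1)}$ with probability tending to one. The choice $t=17/4$ gives the last claim. For $t'<t$, each of these indices contributes at least $\lambda_t(\lambda_t-\lambda_{t'})$ to $H(\lambda_{t'})$, so $H(\lambda_{t'})\ge n^{5-t+o(1)}$. We take $(t',t)=(1/2,3/4)$ and $(9/2,19/4)$.

ii) Condition on $\xi$ and on all the $y_j$. Then $z_j'=y_j\xi/\|\xi\|^2+z_j^\perp$. The $z_j^\perp$ are independent and uniform on spheres of radius at most one in $\Z\cap\xi^\perp$, a space of dimension $d'=d-1$. Thus
\[
h(\mu)=H(\mu)\frac{\xi}{\|\xi\|^2}+h^\perp(\mu),\qquad h^\perp(\mu)=\sum_jS_\mu(y_j)z_j^\perp .
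\]
Fix $\mu$ with $H=H(\mu)>0$. (If $H=0$, then $h=0$.) For $v\in\Z\cap\xi^\perp$ we have $\EE e^{\langle v,z_j^\perp\rangle}\le e^{\|v\|^2/(2d')}$. Since $\sum_jS_\mu(y_j)^2\le H$, it follows that $\EE e^{\langle v,h^\perp\rangle}\le e^{H\|v\|^2/(2d')}$. Integrating over a centred Gaussian $v$ with variance $d'/(2H)$ in each direction gives
\[
\EE\exp\big(d'\|h^\perp\|^2/(4H)\big)\le2^{d'/2}.
\]
So $\|h^\perp\|\le2\sqrt H$, except with probability $(\sqrt2/e)^{d'}$.

If $\mu\ge\lambda_{17/4}$, the quiet columns do not enter $h^\perp(\mu)$. Each $z\in\mathcal Q$ is then conditionally independent of $h^\perp(\mu)$. Therefore $|\langle z,h^\perp\rangle|\le\chi\|h^\perp\|$, except with probability $n^{-18+o(1)}$.

We take a union bound over $z\in\mathcal Q$ and over the $n^6+2$ knots $0$, $\lambda_{17/4}$ and $|y_j|$. This gives $\|h^\perp\|\le2\sqrt H$ at all knots, and $\|h^\perp\|_*\le2\sqrt H$ at all knots $\mu\ge\lambda_{17/4}$. Between consecutive knots, $h^\perp$ and $H$ are affine in $\mu$, and they vanish beyond the last knot. As norms are convex and the square root is concave, the bounds extend to all the stated values of $\mu$.
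\end{proof}

\subsection{Two consequences}

\begin{lemma}\label{l:RE}
Project the principal columns on the orthogonal complement of the cluster centres. If the Gram matrix of the resulting vectors has smallest eigenvalue at least $1/100$, then Assumption A.2 holds for $n$ large enough.
\end{lemma}

\begin{proof}
Let $\mathcal P$ index the principal columns. The hypothesis gives $\|(X\gamma)_\E\|^2\ge\|\gamma_{\mathcal P}\|_2^2/100$. By \eqref{eq:coh}, $\|(X\gamma)_\Z\|^2\ge\omega^2\|\gamma_{\mathcal P^c}\|_2^2-\chi\|\gamma\|_1^2$. Hence $\|X\gamma\|^2\ge\|\gamma\|_2^2/100-\chi\|\gamma\|_1^2$. The vectors in Assumption A.2 satisfy $\|\gamma\|_1^2\le16n^{1/3}\|\gamma\|_2^2$, and $\chi n^{1/3}\to0$.
\end{proof}

\begin{lemma}\label{l:overfit}
Suppose that $X\hat\beta$ is the orthogonal projection of $Y$ on a subspace, possibly random, that contains a vector $u\ne0$. Then
\[
\LL(\hat\beta)^{1/2}\ge\frac{\langle u,\xi\rangle}{\|u\|}-n^{-1/4}.
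\]
In particular, the loss is bounded below by a positive constant if $u=f+\nu\xi'$, where $f$ is a unit vector of $\E$, $\nu>\theta$ and $\|\xi'-\xi\|\le\tau/10$.
\end{lemma}

\begin{proof}
If $P$ is the projection, then $\LL(\hat\beta)=\|(I_n-P)X\beta\|^2+\|P\varepsilon\|^2$, and $\|P\varepsilon\|\ge\|P\xi\|-\|\varepsilon_\E\|$. In the special case, $\langle u,\xi\rangle\ge\nu\tau^2/2$ and $\|u\|\le1+2\tau\nu$.
\end{proof}

The spaces $V_k$ increase with $k$. So once Lemma~\ref{l:overfit} applies at some step, it applies at all later steps.

\section{Proofs of the results of Section~\ref{s:lower}}

\subsection{Proof of Theorem~\ref{t:lowconst}}\label{a:lowconst}

\subsubsection{The design}

We use a chain of ratio $\varrho=1.1$ with clusters of order $M=n^3$, and the $n^6$ spurious columns. Let $N=980D$. The principal columns are indexed by $\J_0=\{0\}\cup\J_1\cup\J_2$, where $|\J_1|=2N$ and $|\J_2|=s-1$. Thus $p\le2n^6$.

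Let $\mathbf e$ be the coordinate vector of index $0$. Define two vectors supported on $\J_1$ by
\[
v=\frac{(1,\dots,1,2,\dots,2)}{\sqrt{5N}},\qquad\psi=\frac{(2,\dots,2,-1,\dots,-1)}{\sqrt{5N}},
\]
where each value is repeated $N$ times. Then $\|v\|_2=\|\psi\|_2=1$, $\psi^Tv=0$ and $\sum_j\psi_j=14\sqrt D$.

The Gram matrix $\Sigma_{\J_0}$ of the principal columns is block diagonal. On $\{0\}\cup\J_1$ it equals $I+\frac12(\mathbf ev^T+v\mathbf e^T)$. On $\J_2$ it has unit diagonal and off-diagonal entries $1/(2(s-2))$. Its spectrum lies in $[1/2,3/2]$, and $\Sigma_{\J_0}\psi=\psi$. We link these columns to the chain by requiring
\begin{equation}\label{eq:link}
\langle x_j,f_k\rangle=\frac{\psi_j}{2\sqrt D},\qquad j\in\J_0,\ 1\le k\le D .
\end{equation}
The Schur complement $\Sigma_{\J_0}-\psi\psi^T/4$ has smallest eigenvalue $1/2$. Hence vectors $x_j$ and $f_k$ with these inner products exist, and we let $\E$ be their span. Lemma~\ref{l:RE} gives Assumption A.2. In \eqref{eq:noise} we take $\mathcal V=\{X\psi,f_1,\dots,f_D\}$.

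Set
\[
\beta=\mathbf e+\beta_*\mathbf 1_{\J_2},\qquad\beta_*=\theta/\sqrt N .
\]
Then $\|X\beta\|^2=1+\frac32(s-1)\beta_*^2$, and item i) follows since $s\le\ln n\le N$.

By \eqref{eq:link}, if $\gamma$ is supported on $\J_0$ and $\psi^T\gamma=0$, then $X\gamma$ is orthogonal to every $f_k$ and to every non-principal column. This applies to $\gamma=\beta$. It also shows that $\mathbf e+v$, $\mathbf 1_{\J_2}$ and $\mathbf e-v$ are eigenvectors of the full matrix $\Sigma$, with eigenvalues $3/2$, $3/2$ and $1/2$. Therefore
\[
\sigma=\mathbf e+\tfrac12v+\tfrac32\beta_*\mathbf 1_{\J_2},\qquad\beta=\tfrac83\sigma-\tfrac43\Sigma\sigma ,
\]
and item ii) holds.

We turn to item iii). For $K=0$ the loss is at least $1$. For $K\ge1$ we distinguish three ranges of $\mu$.

\subsubsection{Large threshold (Case i)}

Suppose that $\mu\ge2\beta_*$. The columns of $\J_2$ are orthogonal to all other columns. As long as none of them has been selected, their covariances with the residual remain equal to $\hat\sigma_j=\frac32\beta_*+O(n^{-1/4})$, which lies in $(0,\mu)$. By induction they are never selected. So, for every $K$,
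\[
\LL(\hat\beta_K^{\,\mu})\ge\|\beta_*X\mathbf 1_{\J_2}\|^2=\frac{3\theta^2(s-1)}{2N}\ge c\,\frac s{\ln n}.
\]

\subsubsection{Small threshold (Case ii)}

Suppose that $H(\mu)\ge\theta^2$, and let $u=Xw_1$. By \eqref{eq:coh} and \eqref{eq:noise}, every cluster column $x$ satisfies
\begin{equation}\label{eq:first}
|\langle x,Y\rangle|\le o(\chi)+\omega\chi\|\xi\|\le\lambda_{1/2}.
\end{equation}
If $\mu\ge\lambda_{1/2}$, the clusters do not contribute to $u$. Otherwise their contribution has norm at most $Dm\lambda_{1/2}=o(n^4)$, which is $o(H(\mu))$ by Lemma~\ref{l:spurious}. The principal columns contribute a vector of $\E$ of norm at most $\frac32\|Y\|$. The spurious columns contribute $h(\mu)$. Using Lemma~\ref{l:spurious} again,
\[
\langle u,\xi\rangle\ge H(\mu)/2,\qquad\|u\|=O\big(1+H(\mu)\big).
\]
By Lemma~\ref{l:overfit}, the loss is bounded below by a positive constant for all $K\ge1$.

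\subsubsection{Intermediate threshold (Case iii)}

Suppose that $\mu<2\beta_*$ and $H(\mu)<\theta^2$. Lemma~\ref{l:spurious} gives
\begin{equation}\label{eq:mid}
\mu>\lambda_{9/2}=\tau\chi/2,\qquad\|h(\mu)\|_*=O(\theta).
\end{equation}
In particular $n^{-1/2}=o(\mu)$ and $1/(n\mu)=o(\mu)$.

\textbf{The first component.} By \eqref{eq:first}, no cluster column is selected at the first step. Thus $u=Xw_1=Xw+h(\mu)$, where $w$ is the restriction of $w_1$ to $\J_0$. We have
\[
\|w-\mathbf e-\tfrac12v\|_2\le\mu\sqrt{|\J_0|}+\tfrac32\beta_*\sqrt s+o(1)=O(\theta).
\]
Hence $\|u-u^*\|=O(\theta)$, where $u^*=X(\mathbf e+\frac12v)$. The vector $u^*$ is orthogonal to all the $f_k$, and it satisfies $\|u^*\|^2=7/4$ and $\langle u^*,X\beta\rangle=5/4$.

For $j\in\J_1$ we have $\hat\sigma_j\ge1/(2\sqrt{5N})-n^{-1/4}>\mu$, so the $j$-th coordinate of $w$ is $\hat\sigma_j-\mu$. This gives $\psi^Tw=\langle X\psi,\varepsilon\rangle-14\sqrt D\,\mu$. By \eqref{eq:link} and \eqref{eq:noise},
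\begin{equation}\label{eq:bias}
\langle u,f_k\rangle=-7\mu+o(\mu),\qquad1\le k\le D .
\end{equation}

\textbf{The induction hypothesis.} For $0\le k\le D$, consider the following statement.
\begin{itemize}
\item[$(\mathrm I_k)$] The space $V_{k+1}$ is spanned by $u$ and by vectors $f_j-\varrho f_{j-1}+\pi_j\xi_j'$, $1\le j\le k$, where
\[
n^{-2}\le\pi_j\le\frac1{n\mu},\qquad\|\xi_j'-\xi\|_*\le\frac\tau{10}.
\]
\end{itemize}
The statement $(\mathrm I_0)$ is true. Under $(\mathrm I_k)$, put $\nu_0=0$ and $\tilde f_0=0$, and define
\[
\nu_j=\varrho\nu_{j-1}+\pi_j,\qquad\tilde f_j=\varrho\tilde f_{j-1}+(f_j-\varrho f_{j-1}+\pi_j\xi_j').
\]
Then $V_{k+1}=[u,\tilde f_1,\dots,\tilde f_k]$. Moreover $\tilde f_j=f_j+\nu_j\xi_j$, where $\xi_j$ is a convex combination of $\xi_1',\dots,\xi_j'$. So $\|\xi_j-\xi\|_*\le\tau/10$. If $k=D$, then $\nu_k\ge\varrho^{D-1}n^{-2}\ge1>\theta$.

We claim that if $(\mathrm I_k)$ holds and $\nu_k\le\theta$, then $\LL(\hat\beta_{k+1}^{\,\mu})\ge1/10$ and $(\mathrm I_{k+1})$ holds.

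\textbf{The fit.} Since $\nu_j\ge\varrho\nu_{j-1}$, we have $\sum_{j\le k}\nu_j\le11\theta$. So the linear map $(\kappa,\gamma)\mapsto\kappa u+\sum_{j\le k}\gamma_j\tilde f_j$ is within $O(\theta)$, in operator norm, of the corresponding map for the orthogonal family $(u^*,f_1,\dots,f_k)$. The singular values of the latter lie in $[1,\sqrt{7/4}]$. The least squares coefficients of $Y$ on the two families thus differ by $O(\theta)$ in $\ell^2$ norm. As $X\beta\perp f_j$ and $\|\varepsilon_\E\|=o(1)$, we obtain
\[
X\hat\beta_{k+1}^{\,\mu}=\kappa u+\sum_{j\le k}\gamma_j\tilde f_j,\qquad\kappa=\frac57+O(\theta),\qquad\|\gamma\|_2=O(\theta).
\]
Since $\|X\beta-x_0\|=O(\theta)$, it follows that
\[
\LL(\hat\beta_{k+1}^{\,\mu})=\|x_0-\tfrac57u^*\|^2+O(\theta)=\frac3{28}+O(\theta)\ge\frac1{10}.
\]

\textbf{The residual.} Write $r=r_{k+1}$. We have $r_\Z=\xi-\kappa h(\mu)-\sum_{j\le k}\gamma_j\nu_j(\xi_j)_\Z$. By \eqref{eq:mid},
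\begin{equation}\label{eq:rZ}
\|r_\Z-\xi\|_*=O(\theta).
\end{equation}
For $j>k$, we use \eqref{eq:noise}, \eqref{eq:bias} and the bound $\|(\xi_i)_\E\|\le\tau/\sqrt n$ to get
\[
\langle r,f_j\rangle=\langle\varepsilon,f_j\rangle-\kappa\langle u,f_j\rangle-\sum_{i\le k}\gamma_i\nu_i\langle\xi_i,f_j\rangle=\big(5+O(\theta)\big)\mu .
\]
Next, $\langle r,f_k\rangle\le0$. This is clear for $k=0$. For $k\ge1$, the relation $r\perp\tilde f_k$ gives $\langle r,f_k\rangle=-\nu_k\langle r,\xi_k\rangle$, and by \eqref{eq:rZ}
\[
\langle r,\xi_k\rangle=\langle r_\Z,\xi_k\rangle+o(1)\ge0.9\,\tau^2-O(\theta)>0 .
\]
Finally, for $j\le k$ the residual is orthogonal to $f_j-\varrho f_{j-1}+\pi_j\xi_j'$, so $\langle r,a_j\rangle=O(\pi_j)=o(\mu)$. Since $\varrho=1.1$ and $\alpha_j\in[3/5,1]$, these three facts give
\begin{equation}\label{eq:centres}
G:=\langle r,a_{k+1}\rangle\ge2\mu,\qquad|\langle r,a_j\rangle|\le\tfrac34\mu\quad\text{for }j\ne k+1 .
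\end{equation}

\textbf{The next component.} By \eqref{eq:mid} and \eqref{eq:rZ}, each frame vector $z$ satisfies
\[
\omega|\langle z,r\rangle|\le\omega\chi\big(\tau+O(\theta)\big)\le\mu/4 .
\]
With \eqref{eq:centres}, this shows that cluster $k+1$ is selected entirely, with positive weights, and that no column of another cluster is selected. A quiet column $z'$ is not selected either, because $|\langle z',r\rangle|\le\lambda_{17/4}+O(\theta)\chi\le\lambda_{9/2}$. At most $n^2+|\J_0|$ columns remain. Their total contribution $T$ has norm $O(n^2)$. By \eqref{eq:cluster}, the vector $Xw_{k+2}$ is a positive multiple of $f_{k+1}-\varrho f_k+\pi_{k+1}\xi_{k+1}'$, where
\[
\pi_{k+1}=\frac{\omega^2}{\alpha_{k+1}d\,(G-\mu)},\qquad\xi_{k+1}'=r_\Z+\frac d{m\omega^2}\,T .
\]
The required bounds on $\pi_{k+1}$ follow from $\mu\le G-\mu\le\|Y\|$. Since $d/m\le n^{-3}$ and $\|T\|_*\le\sqrt n\|T\|$, we have $\|\xi_{k+1}'-\xi\|_*=O(\theta)+O(n^{-1/2})\le\tau/10$. No constant above depends on $k$, and the claim is proved.

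\subsubsection{End of the proof}

In Case iii, the induction continues up to a first index $k^*\le D$ with $\nu_{k^*}>\theta$. For $1\le K\le k^*$, the loss is at least $1/10$. For $K>k^*$, the space $V_K$ contains $f_{k^*}+\nu_{k^*}\xi_{k^*}$, and Lemma~\ref{l:overfit} bounds the loss below by a positive constant. The three cases cover all $\mu\ge0$ on a single event. As $s\le\ln n$, item iii) follows.\qed

\subsection{Proof of Theorem~\ref{t:lowrel}}\label{a:lowrel}

We use a chain of ratio $\varrho=1+\eta_0/10$ with clusters of order $M=1$, and no spurious column. Let $N=\lceil(20/\eta_0)^2\rceil D$. The principal columns $x_1,\dots,x_N$ are orthonormal, with $\langle x_i,f_k\rangle=1/(2\sqrt{ND})$ for all $i$ and $k$. The Schur complement $I-\mathbf 1\mathbf 1^T/(4N)$ has smallest eigenvalue $3/4$. So these vectors exist, we let $\E$ be their span, and Lemma~\ref{l:RE} applies. Also $p=O(n\ln n)$.

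Let $\beta$ equal $R/N$ on the principal columns and $0$ elsewhere. Then $\|X\beta\|^2=R^2/N\le1$ and
\[
\langle X\beta,f_k\rangle=y_*:=\frac R{2\sqrt{ND}},\qquad\frac RN=2y_*\sqrt{\frac DN},\qquad\sqrt{\frac DN}\le\frac{\eta_0}{20}.
\]
Since $R\ge1$, we have $n^{-1/4}=o(y_*)$. The squared distance from $X\beta$ to $[f_1,\dots,f_D]\oplus\Z$ is $R^2/N-Dy_*^2=3R^2/(4N)$.

Fix $\eta\in[\eta_0,1-\eta_0]$. The induction hypothesis is now
\[
V_k=[f_1+\nu_1\xi,\dots,f_k+\nu_k\xi],\qquad\nu_0=0,\quad\nu_j=\varrho\nu_{j-1}+\pi_j,\quad n^{-2}\le\pi_j\le n^{-1/2}.
\]
It holds for $k=0$, and it implies $\LL(\hat\beta_k^{\,\eta})\ge3R^2/(4N)$. Assume that it holds with $\nu_k\le\theta$, which forces $k<D$.

Write $X\hat\beta_k^{\,\eta}=\sum_{j\le k}\gamma_j(f_j+\nu_j\xi)$ and $r=r_k$. Then $\|\gamma\|_2\le\|Y\|$ and $\sum_j\nu_j=O(\theta)$, so $r_\Z=(1+O(\theta))\xi$. We have
\[
\langle r,f_j\rangle=(1+o(1))y_*\quad(j>k),\qquad\langle r,f_j\rangle=-\nu_j\langle r,\xi\rangle\le0\quad(j\le k).
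\]
Put $B=-\langle r,f_k\rangle\ge0$. The covariances of the centres with the residual satisfy
\[
G:=\langle r,a_{k+1}\rangle\ge\frac{y_*+B}2,\qquad
|\langle r,a_j\rangle|\le\Big(\frac{\eta_0}{10}+o(1)\Big)y_*\quad(j\ne k+1).
\]
For $j\le k$, we used that $\langle r,a_j\rangle=-\alpha_j\pi_j\langle r,\xi\rangle=O(n^{-1/2})$.

Next, $\gamma_j=\langle Y,f_j\rangle-\langle r,f_j\rangle$ gives $\sum_j|\gamma_j|\le2Dy_*+B\varrho/(\varrho-1)$. So each principal column satisfies
\[
|\langle r,x_i\rangle|\le\frac RN+n^{-1/4}+\frac{\sum_j|\gamma_j|}{2\sqrt{ND}}\le\frac{3\eta_0}{20}\,y_*+o(y_*+B).
\]
Each frame vector has covariance $O(\chi)=o(G)$ with $r$. Thus the columns of cluster $k+1$ have covariance $(1+o(1))G$, and all other covariances are at most $(0.3\,\eta_0+o(1))G$ in absolute value. Consequently $\mu_{k+1}=(\eta+o(1))G$, and exactly the columns of cluster $k+1$ are selected. By \eqref{eq:cluster}, $Xw_{k+1}$ is a multiple of $f_{k+1}-\varrho f_k+\pi_{k+1}\xi$, where
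\[
\pi_{k+1}=\frac{\omega^2(1+O(\theta))}{\alpha_{k+1}d\,(G-\mu_{k+1})}.
\]
Since $\eta_0y_*/4\le G-\mu_{k+1}\le\|Y\|$, this number lies in $[n^{-2},n^{-1/2}]$. The hypothesis therefore holds for $k+1$.

Let $k^*\le D$ be the first index with $\nu_{k^*}>\theta$. For $K\le k^*$ the loss is at least $3R^2/(4N)$. For $K>k^*$ it is at least a positive constant, by Lemma~\ref{l:overfit}. We conclude since $N=O(\ln n)$ and $R^2\le\ln n$.\qed

\subsection{Proof of Corollary~\ref{c:exact}}

Take $\delta=1/n$. As $p\le2n^6$, we have $L\sim\frac12\ln n$. Also $\|Y\|\le2+2\tau$ with probability tending to one. Theorem~\ref{t:upconst} with $b=\beta$, and Theorem~\ref{t:uprel}, then give the upper bounds in i) under Assumption A.1 alone. The lower bounds follow from Theorem~\ref{t:lowconst} with $s=\lfloor(R-1)\sqrt{\ln n}\rfloor$, and from Theorem~\ref{t:lowrel}.

In ii), Assumption A.2 gives $\|\beta\|_1\le\sqrt s\|\beta\|_2\le2\sqrt{200s}$. So both upper bounds tend to zero if $s=o(\ln n)$. If $s/\ln n$ stays away from zero along a subsequence, we apply Theorem~\ref{t:lowconst} along it, with sparsity $\min(s,\lfloor\ln n\rfloor)$. For relative thresholds, we apply Theorem~\ref{t:lowrel} with $R=\sqrt{\ln n}$.\qed

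\subsection{Proofs of Propositions~\ref{p:refit} and~\ref{p:cap}}\label{a:alt}

\emph{Proof of Proposition~\ref{p:refit}.} Let $x_1,x_2$ be orthonormal principal columns, and let $f$ be a unit vector with $\langle f,x_1\rangle=\langle f,x_2\rangle=3/5$. Set $\E=[x_1,x_2,f]$. Add one cluster of centre $\sqrt{1-\omega^2}f$ and order $M=n$. Then $p\le n^2$, and Lemma~\ref{l:RE} applies with smallest eigenvalue $7/25$.

We have $\hat\sigma_1,\hat\sigma_2\to1$. On the cluster, the $\hat\sigma_j$ are within $O(\chi)$ of a common value, which tends to $\frac65\sqrt{1-\omega^2}>1$. As $\chi=o(n^{-1/3})$, every set $\mathcal A$ of variables allowed in the statement contains the whole cluster. Define $\Gamma v=\sum_{j\in\mathcal A}\langle x_j,v\rangle x_j$. Then
\[
\Gamma v=m(1-\omega^2)\langle f,v\rangle f+\Pi v+\lambda_\Z v_\Z,\qquad\lambda_\Z=m\omega^2/d\asymp n,
\]
where $\Pi$ is the projection on the principal columns that belong to $\mathcal A$. The PLS fit with $K$ components is the projection of $Y$ on $[\Gamma Y,\dots,\Gamma^KY]$ \citep{Helland}.

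For $K=0$ the loss is $2$. For $K=1$, the vector $\Gamma Y/\|\Gamma Y\|$ is within $o(1)$ of $f$, so the loss tends to $2-36/25>1/2$. Now let $K\ge2$. On $\E$, the operator $\Gamma$ has one eigenvalue $\lambda_{\max}\asymp n^2$, and by Weyl's inequality the other two lie in $[0,1]$. The Krylov space contains
\[
\frac{\Gamma(\lambda_{\max}I_n-\Gamma)Y}{\lambda_\Z(\lambda_{\max}-\lambda_\Z)},
\]
which is within $O(1/n)$ of $\xi$. By Lemma~\ref{l:overfit}, the loss is at least $\tau^2-o(1)$.\qed

\emph{Proof of Proposition~\ref{p:cap}.} Let again $e_k=\|r_k\|^2-\|\varepsilon\|^2$. Since $\|w_k\|_1\le\sqrt q\|w_k\|_2$, relations \eqref{eq:step} and \eqref{eq:gap} give
\[
\Delta_k\ge\mu_k+\frac{\|w_k\|_\infty}{\sqrt q}\ge\frac{\|g_{k-1}\|_\infty}{\sqrt q}\ge\frac{e_{k-1}}{2R\sqrt q}.
\]
As long as $e_k>0$, it follows that $1/e_k-1/e_{k-1}\ge1/(4qR^2)$. Hence $e_K\le4qR^2/K$.

For a non-empty set $\J$ of variables, let $\Pi_\J$ be the projection on the span of $X\beta$ and $(x_j)_{j\in\J}$. A $\chi^2$ variable with $k$ degrees of freedom exceeds $2k+3x$ with probability at most $e^{-x}$ \citep[Lemma 1]{LM}. We take $x=|\J|\ell$ and a union bound, noting that $\sum_{j\ge1}p^je^{-j\ell}\le\delta$. With probability at least $1-\delta$, we get $\|\Pi_\J\varepsilon\|^2\le\frac72|\J|\zeta^2$ for all $\J$. The support of $\hat\beta_K$ is contained in such a set with $|\J|\le qK$. By \eqref{eq:basic},
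\[
\LL(\hat\beta_K)\le e_K+\tfrac12\LL(\hat\beta_K)+2\|\Pi_\J\varepsilon\|^2 ,
\]
and the result follows.\qed

\end{document}
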